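# Team-Independent Action Sets for Serving Tasks with Time Windows: The Limits of Trajectory Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game theoretic planner of Yazıcıoğlu, Bhat and Aksaray, each robot prunes its trajectories to an action set without using the stations of the other robots. The pruned sets contain an optimal joint plan, but their size can be exponential in the number $m$ of tasks. We ask how small such team-independent sets can be if only a fraction of the optimal value must be preserved.

Our main result concerns one-step tasks, which need one robot at a given place in a given time step. For every fixed $\varepsilon>0$, sets of size $2^{m^{o(1)}}$ preserve a fraction $1/2-\varepsilon$ in any environment. Preserving $1/2+\varepsilon$ can require size $2^{m^{\Omega(1)}}$ on grids with obstacles and three altitude layers. For the same tasks, size $O(m)$ preserves a fraction $\Omega(1/\log^3 m)$, and preserving $16/17+\varepsilon$ can require size $2^{\Omega(\sqrt m)}$ on obstacle-free planar grids. For cooperative tasks that need a given total amount of service, preserving any constant fraction can require size $2^{\Omega(\sqrt m)}$ on such planar grids.

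## 1 Introduction

Robot teams in monitoring and warehouse applications must often reach given places within given time windows. Yazıcıoğlu, Bhat and Aksaray [11], extending [1], turn this planning problem into a potential game whose actions are trajectories. Each learning step evaluates every action of the updating robot, so small action sets are essential. Their design removes the trajectories whose service is contained in that of another trajectory. It preserves the optimum, and a robot can apply it without knowing the rest of the team. The resulting sets are minimal under this containment requirement. This leaves open whether a different design, possibly an approximate one, could be much smaller.

Related questions arise in routing and auctions. Semi-oblivious routing fixes a few paths per pair of terminals before the demands are known. On undirected graphs, polynomially many paths cannot always keep congestion within a constant factor of optimal [6], while logarithmically many achieve a polylogarithmic factor for $\{0,1\}$-demands [12]. Dobzinski, Nisan and Oren [4] show that auctions with short simultaneous messages can lose a polynomial factor in welfare. Their bidders hold private set systems, whereas in our problem all tasks are public and only the choice of stations is unknown. Covering a partial order by a given number of chains is also well studied (e.g., [2]). Here one family of chains must work for all teams at once.

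This paper bounds the size of team-independent action sets in terms of the fraction of the optimum that they preserve. For one-step tasks in general environments, we find a threshold at one half. Every fixed fraction below $1/2$ can be preserved with $2^{m^{o(1)}}$ actions (Theorem 2). Every fixed fraction above $1/2$ can require $2^{m^{\Omega(1)}}$ actions, already on three-layer grids (Theorem 3).

For the planar grids of [11], we obtain the following:

1. With one-step tasks, the design of [11] can have $3^{m/3}$ actions. Theorem 2 applies, and $O(m)$ actions already preserve an inverse polylogarithmic fraction (Theorem 1).
2. With one-step tasks, every fixed fraction above $16/17$ can require $2^{\Omega(\sqrt m)}$ actions (Theorem 4). We do not determine the exact planar threshold.
3. With the cumulative tasks used in the experiments of [11], every constant fraction can require $2^{\Omega(\sqrt m)}$ actions (Theorem 5).

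We know of no earlier bounds of this kind for the model, but the proofs borrow several ideas. The designs use maximal families of disjoint chains (cf. [9]), Cohen's random least-element labels [3] (cf. the pivots in [5]), and recursive splitting along sparse cuts [8]. Theorem 3 adapts the idea in [4] of hiding private items among widely shared ones.

Section 2 states the problem, and Section 3 collects standard tools. Section 4 constructs the action sets. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

We write $[q]=\{1,\dots,q\}$, $\log=\log_2$, and $w(S)=\sum_{z\in S}w(z)$. In a partially ordered set (poset), a *chain* is a totally ordered subset, possibly empty. An *up-set* contains everything above each of its elements, and a *down-set* contains everything below. A set is *convex* if it contains everything between any two of its elements.

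### 2.2 Formulation

The environment is a finite graph of cells with shortest-path distance $\operatorname{dist}$. In a *planar grid*, the setting of [11], the cells form a subset of $\mathbb Z^2$. In a *three-layer grid* they form a subset of $\mathbb Z^2\times\{0,1,2\}$. In both, two cells are adjacent if each coordinate differs by at most one.

An episode has $T$ steps. In each step a robot moves to an adjacent cell or stays. Let $\mathbf P(\sigma)$ be the set of trajectories $(p^0,\dots,p^T)$ with $p^0=p^T=\sigma$.

There are $m$ tasks, each with a location and a time window. Tasks at the same location have disjoint windows. A robot *serves* a task at a time $t$ in its window if $p^t=p^{t+1}$ is the task's location. We consider two kinds of tasks from [11].

- A *one-step task* $z$ has a location $\ell_z$, a single time $t_z$, and a value $w(z)>0$. It is completed if some robot serves it. These are the simple tasks of [11] with windows of length one.
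- A *cumulative task* is completed if the total number of service steps, over all robots, reaches a given threshold.

The value $f(\mathbf p)$ of a joint plan is the total value of the completed tasks. A *scenario* consists of the environment, $T$, and the tasks. A *team* is a list $\sigma_1,\dots,\sigma_n$ of station cells, with repetitions allowed.

**Definition 1.** A *design* for a scenario assigns a nonempty set $A(\sigma)\subseteq\mathbf P(\sigma)$ to each cell $\sigma$. Its *size* is $\max_\sigma|A(\sigma)|$. It is *$\alpha$-efficient* if every team satisfies
$$\max_{\mathbf p\in A(\sigma_1)\times\dots\times A(\sigma_n)}f(\mathbf p)\ \ge\ \alpha\max_{\mathbf p\in \mathbf P(\sigma_1)\times\dots\times\mathbf P(\sigma_n)}f(\mathbf p).$$

A design may use the whole scenario and unlimited computation, but it is fixed before the team is known. The design of [11] is $1$-efficient by Lemma 1 of that paper.

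**Example 1.** Take a $2\times2$ grid with a station in one cell, and let $T=2m/3+1$. Put a one-step task in each of the other three cells at each time $1,3,\dots,2m/3-1$. Every choice of one task per time is feasible, and no choice contains another. The design of [11] therefore has size $3^{m/3}$.

## 3 Preliminaries

We use two facts about flows [10].

- In a network with integer capacities, some flow of maximum linear profit is integral. In particular, a fractional assignment that respects integer capacities can be made integral within its support.
- Unit demands in a bipartite graph can be met fractionally if every set of $a$ demand nodes has neighbors with total supply at least $a$ (Hall's theorem).

By Hoeffding's inequality [7], an average of $s$ independent variables in $[0,1]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-2s\delta^2}$.

For arbitrary random variables $\xi_1,\dots,\xi_K$ and $\theta>0$, Jensen's inequality gives $\theta\,\mathbb E\max_a\xi_a\le\ln\sum_a\mathbb Ee^{\theta\xi_a}$. If each $\xi_a$ is a sum of independent $\{0,1\}$-valued variables, then $\mathbb Ee^{\xi_a}\le e^{2\mathbb E\xi_a}$, so
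$$\mathbb E\max_a\xi_a\le\ln K+2\max_a\mathbb E\xi_a.\tag{1}$$
If each $\xi_a$ is a sum of $L$ independent variables in $[0,2]$ with means at most $1$, then $\mathbb Ee^{\theta\xi_a}\le e^{\theta L+\theta^2L/2}$ by [7], so
$$\mathbb E\max_a\xi_a\le L+\sqrt{2L\ln K}.\tag{2}$$

## 4 Action Space Design

In this section all tasks are one-step tasks, the environment is arbitrary, and $\lambda=\lceil\log 2m\rceil$.

### 4.1 From Trajectories to Chains

**Definition 2.** A family $\mathcal F$ of chains in a weighted poset is a *$\beta$-library* if it has the following property. For all up-sets $R_1,\dots,R_n$ and disjoint chains $Q_i\subseteq R_i$, there are $F_1,\dots,F_n\in\mathcal F$ with
$$w\Big(\bigcup_i(F_i\cap R_i)\Big)\ge\beta\,w\Big(\bigcup_iQ_i\Big).$$

We refer to the indices $i$ as robots. The first lemma turns libraries into designs at the cost of a factor of two.

**Lemma 1.** *Suppose that every weighted poset with at most $m$ elements has a $\beta$-library of at most $K$ chains. Then every scenario with $m$ one-step tasks has a $\beta/2$-efficient design of size at most $2K$.*

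*Proof.* Write $z\prec z'$ if $t_{z'}\ge t_z+1+\operatorname{dist}(\ell_z,\ell_{z'})$. This is a partial order. Call $z$ *early* if $2t_z+1\le T$, and *late* otherwise. Let $R(\sigma)$ be the set of early tasks with $\operatorname{dist}(\sigma,\ell_z)\le t_z$. It is an up-set among the early tasks.

A robot that reaches an early task always has time to return. Hence a robot stationed at $\sigma$ can serve a set of early tasks exactly when that set is a chain in $R(\sigma)$.

Take a library $\mathcal F$ for the early tasks. For each $F\in\mathcal F$, put into $A(\sigma)$ one trajectory that serves $F\cap R(\sigma)$. Do the same for the late tasks with time reversed. An optimal plan earns at least half of its value from one of the two groups. Credit each completed task of that group to one robot that serves it, and apply Definition 2. ∎

From now on, $X$ is a weighted poset with at most $m$ elements.

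### 4.2 Action Sets of Linear Size

We begin with a simple design that loses a polylogarithmic factor.

**Theorem 1.** *Every scenario with $m\ge2$ one-step tasks has an $\Omega(1/\log^3m)$-efficient design of size $O(m)$.*

*Proof.* Sort the elements of $X$ into classes according to $\lfloor\log w(z)\rfloor$. For each class and each power of two $r$, let $X_1$ be the class. In round $j$, choose a maximal family of disjoint $2r$-element chains in $X_j$, and let $X_{j+1}$ be the union of their upper halves. Since $|X_{j+1}|\le|X_j|/2$, the set $X_{\lambda+1}$ is empty. The library consists of all these upper halves, all singletons, and the empty chain. It has at most $3m+1$ members.

Let disjoint chains $Q_i\subseteq R_i$ have total weight $W$. Their elements of weight at least $W/(2m)$ carry at least half of $W$ and lie in $O(\lambda)$ classes. Group the intersections of the $Q_i$ with these classes by class and by size rounded down to a power of two. We obtain a class with weights in $[a,2a)$ and $n'$ robots with at least $l$ elements each in that class, where $n'la=\Omega(W/\lambda^2)$.

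If $l<4\lambda$, singletons cover weight at least $n'a=\Omega(W/\lambda^3)$. Otherwise take the power of two $r$ with $l/(8\lambda)<r\le l/(4\lambda)$. By maximality, round $j$ leaves fewer than $2r$ elements of $Q_i\cap X_j$ uncovered. So at least $l-2r\lambda\ge l/2$ elements of $Q_i$ end up in lower halves.

Each of the $n'$ robots independently picks one such element uniformly and takes the corresponding upper half, which lies in $R_i$. A given chain is picked by at most $2r/l\le1/(2\lambda)$ robots in expectation. Each element lies in at most $\lambda$ upper halves. Thus each element taken by a robot is taken by no other robot with probability at least $1/2$. The expected covered weight is at least $n'ra/2=\Omega(W/\lambda^3)$, and Lemma 1 finishes the proof. ∎

### 4.3 A Nearly Lossless Library

Fix $\varepsilon\in(0,1/2)$. Constants in the rest of this section may depend on $\varepsilon$. Set
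$$d=\lceil\lambda^{1/5}\rceil,\quad \eta=1/\lceil7d/\varepsilon\rceil,\quad \gamma=2^{\lceil\lambda^{2/5}\rceil},\quad \rho=2^{\lceil\lambda^{4/5}\rceil},\quad B=5\lambda,\quad s=16\gamma^2\lambda,$$
$$g=1+\lceil\log(4\gamma/\eta^3)\rceil,\quad \Gamma=\gamma^g,\quad h=\lceil2\lambda/(\eta\log\gamma)\rceil,\quad b=2^{1/\eta}\rho B^h.$$

The *core* of a list of $s$ elements of $X$ is the set of all $z$ such that at least $s/(2\gamma)$ entries are $\preceq z$ and at least $s/(2\gamma)$ entries are $\succeq z$.

A *request* consists of sets $C_1,\dots,C_{3\Gamma}$, each a core or a singleton, and a multiset of at most $m$ index pairs. The sets need not be distinct. A *solution* is a family of disjoint nonempty chains in $\bigcup_aC_a$. It has one chain for each pair $(a,a')$, starting in $C_a$ and ending in $C_{a'}$.

For every solvable request, fix a solution of maximum weight and call its chains *segments*. Let $\mathcal F$ consist of all chains that are unions of at most $b$ segments. There are at most $m(2m^s)^{3\Gamma}(m+1)^{9\Gamma^2}$ segments. Since $\log\Gamma$ and $h$ are both $O(\lambda^{4/5})$,
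$$|\mathcal F|\le2^{2^{O(\lambda^{4/5}\log\lambda)}}=2^{m^{o(1)}}.\tag{3}$$

The family $\mathcal F$ does not depend on the robots. To show that it is a library, we partition the poset, replace the given chains by segments inside each part, and redistribute the segments among the robots.

### 4.4 Partitioning the Poset

Fix a down-set $Z\subseteq X$, up-sets $R_1,\dots,R_n$, and disjoint chains $Q_i\subseteq R_i\cap Z$ of total weight $W>0$. Give each $z\in Z$ the *mass* $\mu(z)=1/m$, plus $w(z)/W$ if $z$ lies on some $Q_i$. Every nonempty subset of $Z$ has mass between $1/m$ and $2$. Hence the mass of a shrinking nonempty set can halve at most $\lambda$ times.

We use three terms.

- A *piece* of a partition of $Z$ is a nonempty intersection of a part with some $Q_i$.
- For a part $J$ and a down-set $D$, $\partial(J,D)$ is the number of chains $Q_i$ that meet both $J\cap D$ and $J\setminus D$.
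- An element $z\in J$ is *central* in $J$ if $\{y\in J:y\preceq z\}$ and $\{y\in J:y\succeq z\}$ both have mass at least $\mu(J)/\gamma$.

**Lemma 2.** *There are partitions $\mathcal P_0=\{Z\},\mathcal P_1,\dots$ into convex sets, each refining the previous one, with the following properties. Here $J_j(z)$ denotes the part of $\mathcal P_j$ containing $z$.*

*(a) $\mathcal P_j$ has at most $B^jn$ pieces.*

*(b) For $j\ge1$, every $J\in\mathcal P_j$ and every down-set $D$ satisfy*
$$\partial(J,D)\ge B^{j-1}n\min\{\mu(J\cap D),\mu(J\setminus D)\}.$$

*(c) If $z$ is not central in $J_j(z)$, then $\mu(J_{j+1}(z))<\mu(J_j(z))/\gamma$.*

*Proof.* We obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ in two steps.

First split each part $J$ into three convex sets: the set $J'$ of elements $z$ with $\mu(\{y\in J:y\succeq z\})<\mu(J)/\gamma$, the set $J''$ of the other noncentral elements, and the set of central elements.

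Order $J'$ uniformly at random, and label each $z\in J'$ by the first $y\in J'$ with $y\preceq z$. The set of candidate labels grows as $z$ moves up, so each label class is convex. The class with label $y$ lies above $y$, so its mass is less than $\mu(J)/\gamma$.

Consider a chain in $J'$ whose successive elements have $c_1<c_2<\cdots$ candidates, and put $c_0=0$. Its $a$-th element has a new label with probability $(c_a-c_{a-1})/c_a$. The chain therefore meets at most $1+\ln m\le\lambda$ classes in expectation.

Split $J''$ in the same way with the order reversed. Some outcome of these choices gives at most $3\lambda B^jn$ pieces, and every outcome gives (c).

Second, as long as a part $J$ and a down-set $D$ violate (b) for the index $j+1$, split $J$ into the convex sets $J\cap D$ and $J\setminus D$. This adds $\partial(J,D)$ pieces, which is less than $B^jn$ times the mass of the lighter side. Each element is on the lighter side at most $\lambda$ times. So this step adds at most $2\lambda B^jn$ pieces, and the total is at most $B^{j+1}n$. ∎

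### 4.5 Replacing Chains by Segments

A segment generally has different endpoints from the piece it replaces, so the original robot may be unable to use it. The next lemma shows that the team as a whole can still collect almost all of the weight.

**Lemma 3.** *There are disjoint chains $Q_i'\subseteq R_i\cap Z$ of total weight at least $(1-6\eta)W$. Each is a concatenation of segments, and together they use at most $B^hn$ segments.*

*Proof.* **Step 1: choosing a scale.** Call $z$ *good for $j$* if it is central in $J_{j+g}(z)$ and
$$\mu(J_{j+g}(z))\ge\mu(J_j(z))/\Gamma.$$
By (c), the first condition fails for at most $\lambda/\log\gamma$ values of $j$. So does the second, because
$$\sum_j\log\frac{\mu(J_j(z))}{\mu(J_{j+g}(z))}\le g\lambda$$
and each failure contributes more than $g\log\gamma$. Hence there is $j\in\{0,\dots,h-1\}$ for which the chain elements that are not good weigh at most $\eta W$.

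Fix this $j$ and put $N=B^jn$. Call the parts of $\mathcal P_j$ *regions*. Call the parts of $\mathcal P_{j+g}$ that contain a good element *blocks*. Each region contains at most $\Gamma$ blocks.

**Step 2: spreading the endpoints.** Take the at most $N$ pieces of $\mathcal P_j$ and delete the elements that are not good. Then discard the pieces of weight below $\eta W/N$. The total loss is at most $2\eta W$.

Lay the elements of a remaining piece $P$ in order along an interval of length $w(P)$, giving $z$ length $w(z)$. A uniform point in the first $\eta$ fraction of the interval selects $z$ with probability at most
$$\frac{w(z)}{\eta\,w(P)}\le\frac{N\mu(z)}{\eta^2}.$$
This fractionally assigns pieces to blocks, with load at most $x_J=N\mu(J)/\eta^2$ on block $J$. By integrality, we can choose a new first element of each piece, among those of positive probability, so that each block $J$ contains at most $\lceil x_J\rceil$ of them.

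Choose new last elements symmetrically, and trim each piece to its new endpoints. A piece loses at most a fraction $2\eta$ of its weight. The trimmed pieces thus weigh at least $(1-4\eta)W$.

In each block, *pin* one first element and one last element, where they exist. Block $J$ then has at most $x_J$ unpinned endpoints of each kind.

**Step 3: forming the requests.** For each block $J$, sample $s$ elements of $J$ independently with probabilities proportional to $\mu$. Since $4me^{-s/(8\gamma^2)}<1$, some sample estimates the relative masses of all the sets $\{y\in J:y\preceq z\}$ and $\{y\in J:y\succeq z\}$ to within $1/(4\gamma)$.

Let $C_J$ be the core of such a sample. It lies in $J$ by convexity, and it contains every central element of $J$. Each of its elements has mass at least $\mu(J)/(4\gamma)$ weakly below it in $J$, and the same weakly above it.

For each region containing a trimmed piece, form a request from the cores of its blocks and the singletons of its pinned endpoints. Each trimmed piece in the region contributes one pair. The pair specifies a pinned endpoint by its singleton, and an unpinned endpoint by the core of its block.

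The trimmed pieces solve this request. Replace them by the fixed maximum-weight solution, which also lies inside the region. Over all regions we obtain at most $N$ disjoint segments in $Z$, of total weight at least $(1-4\eta)W$.

**Step 4: comparing endpoints.** For a down-set $D$, let $r(D)$ be the number of robots with $R_i\cap D\ne\emptyset$. We claim that
$$\big|\#\{\text{segments starting in }D\}-\#\{\text{trimmed pieces starting in }D\}\big|\le\eta\,r(D),\tag{4}$$
and that the same holds for last elements.

An endpoint can change sides only if it is unpinned and its core $C_J$ meets both $D$ and the complement of $D$. In that case $J\cap D$ and $J\setminus D$ both have mass at least $\mu(J)/(4\gamma)$. By (b) and the choice of $g$,
$$\partial(J,D)\ge\frac{B^{g-1}N\mu(J)}{4\gamma}\ge\frac{x_J}{\eta}.$$
If $Q_i$ is counted in $\partial(J,D)$, then by convexity $J$ contains the last element of $Q_i\cap D$. Hence $\sum_J\partial(J,D)\le r(D)$, and (4) follows.

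**Step 5: reconnecting.** Say that robot $i$ *feeds* a segment if $R_i$ contains its first element. Say that one segment feeds another if it ends strictly below the start of the other.

Let $\mathcal S$ be a set of segments, fed by $r$ robots and $e$ segments in total. Let $D^+$ be the set of elements weakly below the start of some member of $\mathcal S$, and let $D^-$ be the set of elements strictly below one. Both are down-sets, and $r(D^-)\le r(D^+)=r$. Exactly $e$ segments end in $D^-$.

Among the trimmed pieces of $Q_i$ that start in $D^+$, all but possibly the last end in $D^-$. At most $r$ chains have such pieces. Applying (4) twice gives
$$\begin{aligned}|\mathcal S|&\le\#\{\text{trimmed pieces starting in }D^+\}+\eta r\\&\le\#\{\text{trimmed pieces ending in }D^-\}+(1+\eta)r\\&\le e+(1+2\eta)r.\end{aligned}$$
By Hall's theorem, every segment can receive one unit from its feeders when each segment supplies $1$ and each robot supplies $1+2\eta$.

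Divide these amounts by $1+2\eta$, and send to a sink whatever a segment receives but does not pass on. This is a flow in an acyclic network in which robots and segments have capacity one. Every segment carries $1/(1+2\eta)$. By integrality, there are disjoint paths of segments, starting at distinct robots, of total weight at least
$$\frac{1-4\eta}{1+2\eta}\,W\ge(1-6\eta)W.$$
The path of robot $i$ forms a chain in $R_i\cap Z$. ∎

### 4.6 Performance Guarantee

Lemma 3 bounds only the average number of segments per robot. The remaining step is to relieve the robots that receive too many.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$, every scenario with $m$ one-step tasks has a $(1/2-\varepsilon)$-efficient design of size at most*
$$2^{2^{O((\log m)^{4/5}\log\log m)}}=2^{m^{o(1)}}.$$

*Proof.* We prove the following by induction on $a$. In the setting of Section 4.4, if $n<\rho^a$, then the robots can cover weight at least $(1-7\eta)^aW$ inside $Z$ with sets $F_i\cap R_i$, where $F_i\in\mathcal F$. There is nothing to prove if there are no robots or if $W=0$. This includes the case $a=0$.

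Apply Lemma 3, and let $W'$ be the total weight of the chains $Q_i'$. Cut each $Q_i'$ into *runs* of $b$ consecutive segments, the last possibly shorter. Let $I_0$ be the set of robots with more than one run. They have at most $2B^hn/b$ runs in total.

Given $I_j$, process the runs of its robots one at a time. For each run, choose as its *substitute* a robot outside $I_j$, not yet chosen in this pass, whose up-set contains the most elements of the run. Skip the run if no robot is left. Let $I_{j+1}$ consist of $I_j$ and these substitutes.

Each substitute has at most one run of its own. So the number of runs, counting at least one per robot, at most doubles in each pass. For $j<1/\eta$ this gives
$$|I_j|\le2^{j+1}B^hn/b\le n/\rho.$$
Choose $j<1/\eta$ such that the chains of the robots in $I_{j+1}\setminus I_j$ weigh at most $\eta W'$, and abandon those chains. Define the down-set
$$Z'=Z\setminus\bigcup_{i\notin I_{j+1}}R_i.$$

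Each robot outside $I_{j+1}$ takes $F_i=Q_i'$, which is disjoint from $Z'$. Each robot in $I_{j+1}\setminus I_j$ takes the run for which it was chosen.

These substitutes cover every element outside $Z'$ on the runs of $I_j$. Indeed, such an element lies in the up-set of a robot that was available throughout the pass. Up-sets meet a run in nested final portions, and the substitute's portion is at least as long as that robot's.

What remains are the chains $Q_i'\cap Z'$ for $i\in I_j$. Since $|I_j|<\rho^{a-1}$, the induction hypothesis lets these robots cover a fraction $(1-7\eta)^{a-1}$ of their weight inside $Z'$. The weights covered inside and outside $Z'$ add up to at least
$$(1-7\eta)^{a-1}(1-\eta)W'\ge(1-7\eta)^aW.$$
This completes the induction.

In Definition 2 we may ignore robots with empty chains, so $n\le m<\rho^d$. Take $Z=X$ and $a=d$. Since $(1-7\eta)^d\ge1-\varepsilon$, the family $\mathcal F$ is a $(1-\varepsilon)$-library. Lemma 1 and (3) give the theorem. ∎

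The utilities of [11] have potential $f$ on any action space. Log-linear learning therefore attains the fractions in Theorems 1 and 2 in its long-run, small-noise limit. Theorem 2 is an asymptotic existence result. Its design uses the entire task list, and we make no claim about its practicality.

## 5 Lower Bounds

Each lower bound fixes a scenario and draws a random team. It then compares the expected optimum with the expected value of the best plan in the action space. The bounds therefore hold for every choice of utilities and learning algorithm. In all three constructions, the grid, episode and team have size polynomial in $m$.

### 5.1 The Threshold at One Half

Lemma 1 gives up one half of the episode. We now show that the resulting factor cannot be improved in general environments with $2^{m^{o(1)}}$ actions.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. For arbitrarily large $m$, there is a scenario with $m$ one-step tasks on a three-layer grid in which every $(1/2+\varepsilon)$-efficient design has size at least $2^{m^\delta}$.*

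*Proof.* Let $q=\lceil3/\varepsilon\rceil$ and $k=q^2$, and let $L$ be large.

**The graph.** A *point* is a tuple $((j_1,o_1),\dots,(j_k,o_k))\in(\mathbb Z_L\times[q])^k$. Its *level* is the integer in $[L]$ congruent to $j_1+\dots+j_k$. A *line in direction $d$* is obtained by fixing all coordinates except the $d$-th. Each line has $q$ points on each level.

Give each line its own *station* on level $0$ and its own *anchor* on level $L+1$. Form a graph $H$ by joining any two vertices of the same line that are on consecutive levels. Also join each anchor to the station of its line by a new path of $L$ edges, called a *return road*.

**The grid.** Number the vertices and the $E$ edges of $H$ from $1$, and let $x^*$ be large. The free cells are as follows.

- For each vertex $v$, take the bar $\{4v\}\times\{0,\dots,4E+2\}\times\{0\}$. Identify $v$ with the cell $(4v,0,0)$.
- For the $e$-th edge $\{u,v\}$, take the connectors $(4u,4e,1)$ and $(4v,4e+2,1)$ and a corridor at altitude $2$. The corridor runs straight from $(4u,4e)$ to $(x^*,4e)$, then to $(x^*,4e+2)$, and back to $(4v,4e+2)$.

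Bars and corridors are linked only by the connectors. Hence there is $c=O(E)$, independent of $x^*$, such that all vertices $u,v$ of $H$ satisfy
$$(2x^*-c)\operatorname{dist}_H(u,v)\le\operatorname{dist}(u,v)\le(2x^*+c)\operatorname{dist}_H(u,v).$$
Put $\Delta=2x^*+c+1$, and choose $x^*$ with $2x^*-c>L(2c+1)$. For $a\in[L]$, a robot can make one stay and travel $H$-distance $a$ within $a\Delta$ steps. It cannot travel a greater $H$-distance in that time.

**The tasks.** Each point on level $i$ carries a task of value $1$ at time $i\Delta$. Each anchor carries a task of value $L$ at time $(L+1)\Delta$. Let $T=(2L+1)\Delta$.

A robot at the station of a line can serve any choice of one point per level on that line, serve the anchor, and return. No robot can serve more than $L$ points. Two further facts restrict these robots.

First, a robot can serve only its own anchor. The anchor must be within $H$-distance $L$ of its station, and the only such path is the return road.

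Second, a robot that serves its anchor serves only points of its own line. Suppose it serves a point on level $i$. That point is within $H$-distance $i$ of the station and $L+1-i$ of the anchor. A path ending at a point and containing a return road has more than $L$ edges. So both paths climb one level with each edge.

Together they give a path through the point from level $1$ to level $L$, with both ends on the robot's line. Each of its $L-1$ edges changes a single coordinate $d'$ and raises $j_{d'}$ by one modulo $L$. A coordinate fixed by the line could return to its value only after $L$ such changes. It therefore never changes, and the point is on the line.

**The team.** Choose $x(d,j)\in[q]$ independently and uniformly for all $d\in[k]$ and $j\in\mathbb Z_L$. Call the $d$-th coordinate $(j,o)$ of a point *special* if $o=x(d,j)$. Put one robot at the station of each line that has no special fixed coordinate. There are always $n=k(L(q-1))^{k-1}$ robots.

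Each occupied line has one point with a special coordinate on each level, and that point lies on no other occupied line. Serving these points and the anchors shows that the optimum is at least $2Ln$. The number of points with no special coordinate is $(L(q-1))^k\le Ln/q$.

For a trajectory of robot $i$, let $\xi_i$ count the served points that lie on its own line and have a special coordinate. Charge $L$ to each robot, either for its anchor or, if it skips the anchor, for all the points it serves. By the two facts above,
$$f(\mathbf p)\le Ln+Ln/q+\sum_i\xi_i.$$

Whether a line in direction $d$ is occupied is independent of $x(d,\cdot)$. Given that it is occupied, $\xi_i$ for a fixed trajectory is a sum of at most $L$ independent indicators of mean $1/q$. By (1), a $(1/2+\varepsilon)$-efficient design of size $K$ must satisfy
$$(1+2\varepsilon)Ln\le n\,(L+3L/q+\ln K).$$
Thus $\ln K\ge\varepsilon L$. Since $m\le(k+1)(Lq)^k$, the claim holds with $\delta=1/(2k)$ for large $L$. ∎

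### 5.2 Planar Grids

The preceding construction uses altitude to let corridors cross. With a weaker constant, a lower bound holds in the model of [11] even without obstacles.

**Theorem 4.** *For every $L\ge1$, there is a scenario with $m=2L^2+2L$ one-step tasks on an obstacle-free planar grid with the following property. For every $\varepsilon\in(0,1/17]$, every $(16/17+\varepsilon)$-efficient design has size at least $e^{36\varepsilon^2L}$.*

*Proof.* Let $\Lambda=4L^2+4L$, $\Theta=2\Lambda$ and $T=3\Theta+2L$. The grid is a square containing all the cells used below.

For even $u,v\in[0,\Lambda]$, let $\langle u,v\rangle$ denote a task at cell $(p,p)$ and time $t$, where
$$p=\frac{u-v}{2},\qquad t=\Theta+\frac{u+v}{2}.$$
Then $\langle u,v\rangle\prec\langle u',v'\rangle$ exactly when $u<u'$ and $v<v'$. For each column $i\in[L]$ and row $j\in[L]$, create two tasks:

- a *shared task* $\langle4Li+2j,\ 2Lj+2i\rangle$ of value $2$;
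- a *fallback task* $\langle4Li+2L+2j,\ 2Lj+2i\rangle$ of value $1$.

These two tasks are incomparable, and $i$ and $j$ are nondecreasing along any chain. So a robot serves at most $2L-1$ diagonal tasks, of total value below $4L$.

For $0<c\le\Lambda$, define the station $\sigma(c)=(-\Theta-c,\ c)$. Its *anchor* is a task of value $4L$ at cell $(-2c,\Theta)$ and time $t_c=2\Theta+c+2L-1$. A robot that serves this anchor has $\Theta-c$ steps left.

The distance from the anchor to $\sigma(c')$ is $\max\{\Theta+c'-2c,\ \Theta-c'\}$, which is at most $\Theta-c$ exactly when $c'=c$. Its distance to any reflected station $-\sigma(c')$ exceeds $\Theta$. Among all these stations, only $\sigma(c)$ can therefore serve it.

All diagonal tasks occur before $t_c$. A robot at $\sigma(c)$ can serve $\langle u,v\rangle$ and its anchor exactly when
$$\max\{|p+\Theta+c|,|p-c|\}\le t\quad\text{and}\quad\max\{|p+2c|,|p-\Theta|\}\le t_c-t-1.$$
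Substitute $t+p=\Theta+u$ and $t-p=\Theta+v$, and use $u+c\le\Theta$. The conditions reduce to
$$c\le v\le c+2L-2.\tag{5}$$

Row robot $j$ has the station $\sigma(2Lj+2)$. Column robot $i$ has the station $-\sigma(4Li+2)$, with its anchor also reflected through the origin. The scenario includes these $2L$ anchors. Reflection exchanges $u$ and $v$. By (5), a row robot that serves its anchor can serve exactly the chains of its row. A column robot that serves its anchor can serve exactly the shared tasks of its column.

The team consists of all row robots and the column robots in a uniformly random set $I\subseteq[L]$. Thus $n=L+|I|$. Consider the plan in which every robot serves its anchor and the column robots serve their shared tasks. The row robots serve fallback tasks in the columns of $I$ and shared tasks elsewhere. This plan has value
$$4Ln+2L|I|+L(2L-|I|),$$
whose expectation is $17L^2/2$.

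For a trajectory of row robot $j$, let $\xi_j$ be the value it serves in row $j$, excluding shared tasks in the columns of $I$. Charge $4L$ to each robot, either for its anchor or for everything it serves without the anchor. This gives
$$f(\mathbf p)\le4Ln+2L|I|+\sum_j\xi_j.$$
For a fixed trajectory, $\xi_j$ is a sum of $L$ independent terms in $[0,2]$ with means at most $1$. By (2), the best plan in a design of size $K$ has expected value at most $8L^2+L\sqrt{2L\ln K}$. Efficiency $16/17+\varepsilon$ then requires $\sqrt{2L\ln K}\ge17\varepsilon L/2$, so $\ln K\ge36\varepsilon^2L$. ∎

In particular, no design that retains the optimality guarantee of [11] has polynomial size in the worst case.

### 5.3 Cooperative Tasks

The last result shows that Theorems 1 and 2 do not extend to cumulative tasks, even when every window is the whole episode.

**Theorem 5.** *For every odd $L\ge3$, there is a scenario with $m=L^2$ cumulative tasks on an obstacle-free planar grid in which every $\alpha$-efficient design has size at least $e^{\alpha\sqrt m-4}$.*

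*Proof.* Let $T=(L+2)m$, and write $T=2r+1$. Task $j\in[m]$ is at $(j,-j)$. It has value $1$, threshold $T+m$, and the whole episode as its window.

Divide the tasks into $L$ groups of size $L$. Form a set $S$ by choosing one task uniformly and independently from each group. The team has a leader at $(0,0)$ and, for each $j\in S$, a group of $T$ helpers at $(j+r,-j+r)$. Each of these helpers can serve task $j$ for one step only and cannot serve any other task.

A task can therefore be completed only if it is in $S$ and the leader serves it for at least $m$ steps. The leader can do this for all of $S$ using $2m$ moves and $Lm$ stays, so the optimum is $L$.

A fixed trajectory of the leader serves at most $L+2$ tasks for $m$ or more steps. The number of those in $S$ is a sum of independent indicators with total mean at most $(L+2)/L\le2$. By (1), an $\alpha$-efficient design of size $K$ satisfies $\alpha L\le\ln K+4$. ∎

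## 6 Conclusion

We bounded how far trajectories can be pruned before the team is known. For one-step tasks in general environments, every fixed fraction below one half can be preserved with $2^{m^{o(1)}}$ actions, and in the worst case no fixed fraction above one half can. On planar grids, preserving the optimum can require $2^{\Omega(\sqrt m)}$ actions. With cumulative tasks, so can preserving any constant fraction. A planner that avoids these bounds must use information about the team when it builds the action sets.

Three questions remain open. The first is the exact planar threshold for one-step tasks, which lies between $1/2$ and $16/17$. The second is whether polynomially many actions can preserve a constant fraction for these tasks. The third is whether Theorem 2 extends to simple tasks with long windows.
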